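# Uniformly continuous solutions of parameterized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Y$ be a weakly compact convex subset of a Banach space. We consider the variational inequalities on $Y$ governed by hemicontinuous monotone operators of norm at most one. We prove that their approximate solutions can be selected uniformly continuously, for the graph distance, if and only if $Y$ carries a bounded uniformly monotone operator. One fixed perturbation then stabilizes all these problems. The uniformly monotone operator cannot always be a subdifferential. For unit balls, nontrivial Rademacher type is necessary but not sufficient: we construct a reflexive space of type $p$ for every $p<2$ in which uniform selection fails already for constant operators.

**Keywords** Variational inequality · Monotone operators · Uniformly continuous selection · Reversible Markov chain · Rademacher type

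## 1 Preliminaries

Let $Y$ be a closed convex subset of a real Banach space $E$, with diameter $0<D<\infty$, and let $B^*$ be the unit ball of $E^*$. The variational inequality $(A,Y)$ is the problem

$$\text{find } v\in Y\quad\text{such that}\quad\langle A(v),v-y\rangle\le 0\qquad\forall y\in Y. \tag{1}$$

It is solvable when $Y$ is weakly compact and $A$ is monotone and continuous on finite dimensional subsets [13, Ch. III]. We call $v\in Y$ an *$\varepsilon$-solution* if

$$\langle A(y),v-y\rangle\le\varepsilon\qquad\forall y\in Y. \tag{2}$$

Solutions of (1) may jump as $A$ varies, even for constant operators on an interval. Georgiev [10] studied how a small monotone perturbation restores their continuous dependence on a parameter. His construction rests on Michael's selection theorem. Its perturbation depends on the parameter, and it gives no modulus of continuity. We ask for which sets $Y$ one modulus serves all parameterized families.

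Let $\mathcal M$ be the set of monotone operators $A:Y\to B^*$ which are hemicontinuous, that is, weak\* continuous on segments. Let $\operatorname{dist}(A,A')$ be the Hausdorff distance between the graphs of $A+N_Y$ and $A'+N_Y$. Here $N_Y$ is the normal cone and $E\times E^*$ has the maximum norm. Clearly

$$\operatorname{dist}(A,A')\le\sup_{y\in Y}\|A(y)-A'(y)\|. \tag{3}$$

A possibly multivalued operator $\Gamma$ on $Y$, with non-empty values, is *uniformly monotone* if for every $t>0$

$$\omega(t):=\inf\{\langle\gamma-\gamma',y-y'\rangle:\ \gamma\in\Gamma(y),\ \gamma'\in\Gamma(y'),\ \|y-y'\|\ge t\}>0 .$$

It is classical that adding such an operator stabilizes a problem [4, 7, 22]. Local converses for a given operator in Hilbert space are studied in [15]. The usual choice of $\Gamma$ is the subdifferential of a uniformly convex function. Bounded functions of this kind exist only on super weakly compact sets, and thus on unit balls only in superreflexive spaces [9, 21].

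Our first aim is a global converse. If there is any uniformly continuous way of choosing approximate solutions, then there is a bounded uniformly monotone operator (Theorem 2.1). Thus Browder–Tikhonov regularization is a universal method of stabilization. A comparable statement for online optimization, with uniformly convex regularizers, is proved in [23]. In our problem uniformly convex regularizers do not suffice (Proposition 3.1).

Our second aim is to compare the condition with Rademacher type. We show that a space of type $p$ for every $p<2$ need not have any uniformly continuous approximation of the inverse duality mapping (Theorem 3.2).

The proofs use reversible Markov chains, brought into Banach space geometry by Ball [1]. His nontrivial Markov type was recently shown to force superreflexivity [17], whereas our condition (c) below holds on some sets which are not even weakly compact. The Claim in Section 2 adapts the idea of double ergodicity of the Poisson boundary [12]. Section 3 combines James' non-reflexive space of type 2 [11], a construction modelled on real interpolation (compare [20]), and random partitions of small subsets of graphs of large girth (compare [6]).

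## 2 Main result

**Theorem 2.1** *The following assertions are equivalent.*

*(a) There is a uniformly monotone operator on $Y$ with values in $B^*$.*

*(b) For every $\varepsilon>0$ there is $\eta>0$ such that any finitely many convex 1-Lipschitz functions $F_1,\dots,F_n$ on $Y$ have $\varepsilon$-minimizers $v_1,\dots,v_n\in Y$ satisfying*
$$\sup_Y|F_i-F_j|\le\eta\ \Longrightarrow\ \|v_i-v_j\|\le\varepsilon .$$

*(c) For every $\delta>0$ there is $C>0$ such that, for all $n$, all $y_1,\dots,y_n\in Y$ and all $c_{ij}=c_{ji}\ge0$,*
$$\sum_{\|y_i-y_j\|\ge\delta}c_{ij}\ \le\ C\sum_i\Big\|\sum_jc_{ij}(y_j-y_i)\Big\|. \tag{4}$$

*If $Y$ is weakly compact, they are also equivalent to each of the following.*

*(d) There is a multivalued monotone operator $\Gamma$ on $Y$, with values in $B^*$, with this property. For every $\lambda>0$ and $A\in\mathcal M$, exactly one point $v=v_\lambda(A)\in Y$ satisfies*
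$$\exists\gamma\in\Gamma(v):\quad\langle A(v)+\lambda\gamma,v-y\rangle\le0\qquad\forall y\in Y, \tag{5}$$
*and $v_\lambda$ is uniformly continuous on $(\mathcal M,\operatorname{dist})$.*

*(e) For every $\varepsilon>0$ there is a uniformly continuous mapping $v:(\mathcal M,\operatorname{dist})\to Y$ such that $v(A)$ is an $\varepsilon$-solution of $(A,Y)$ for every $A$.*

*Proof* Let (b′) be assertion (b) restricted to maxima of finitely many affine functions with linear parts in $B^*$. Obviously (b) implies (b′).

**(c) ⇒ (a).** Fix $\delta>0$ and $y_1,\dots,y_n\in Y$. For symmetric weights $c_{ij}\ge0$,

$$\max_{\gamma_1,\dots,\gamma_n\in B^*}\sum_{i,j}c_{ij}\langle\gamma_i-\gamma_j,y_i-y_j\rangle=2\sum_i\Big\|\sum_jc_{ij}(y_j-y_i)\Big\|.$$

By (4) and the minimax theorem, there are $\gamma_i\in B^*$ such that $\langle\gamma_i-\gamma_j,y_i-y_j\rangle$ is always non-negative, and is at least $2/C$ when $\|y_i-y_j\|\ge\delta$. Compactness of $(B^*,w^*)^Y$ gives a mapping $\Gamma_\delta:Y\to B^*$ with these properties on all of $Y$. Then $\sum_{k\ge1}2^{-k}\Gamma_{1/k}$ is uniformly monotone.

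**(a) ⇒ (b).** Let $\Gamma_0$ be a single-valued selection of the given operator, with modulus $\omega_0$. Put

$$\Gamma(y)=\bigcap_{r>0}\overline{\operatorname{co}}^{\,w^*}\{\Gamma_0(u):u\in Y,\ \|u-y\|<r\}. \tag{6}$$

The values of $\Gamma$ are non-empty, convex and weak\* compact, and its graph is norm×weak\* closed. Suppose $\|y-y'\|\ge t>4r$, and $u,u'\in Y$ are within $r$ of $y,y'$. Then
$$\langle\Gamma_0(u)-\Gamma_0(u'),y-y'\rangle\ge\omega_0(t/2)-4r.$$
Hence $\Gamma$ is uniformly monotone, with $\omega(t)\ge\omega_0(t/2)$.

Let $Y_0\subset Y$ be a polytope containing an $\varepsilon/2$-minimizer of each $F_i$, and let $\lambda=\varepsilon/(2D)$. Restrict functionals to the span of $Y_0$ and apply Kakutani's theorem to

$$(v,\gamma)\mapsto\operatorname*{argmin}_{Y_0}(F_i+\lambda\gamma)\times\Gamma(v).$$

We obtain $v_i\in Y_0$ and $\gamma_i\in\Gamma(v_i)$ such that $v_i$ minimizes $F_i+\lambda\gamma_i$ on $Y_0$. So $v_i$ is an $\varepsilon$-minimizer of $F_i$ on $Y$. Adding the minimality inequalities for $i$ and $j$ gives
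$$\lambda\langle\gamma_i-\gamma_j,v_i-v_j\rangle\le2\sup_Y|F_i-F_j|.$$
Any positive $\eta<\lambda\omega(\varepsilon)/2$ therefore works.

**(b′) ⇒ (c).** Suppose that (c) fails for some $\delta>0$.

**Claim** *For every integer $R\ge1$ and every $\beta>0$ there are a stationary reversible Markov chain $(z_r)$ with finitely many states, points $y(i)\in Y$, and functionals $g(i,j)=-g(j,i)\in B^*$ such that*
$$\langle g(i,j),y(j)-y(i)\rangle=\|y(j)-y(i)\|,\qquad \mathbb E\|y(z_1)-y(z_0)\|\ge\delta/20, \tag{7}$$
$$\mathbb E\,|\langle g(z_0,z_1),y(z_r)-y(z_1)\rangle|\le3\beta\qquad(1\le r\le R+1). \tag{8}$$

*Proof of the Claim* For each integer $k\ge1$ take points $y(i)=y_i$, $i\le n$, and weights violating (4) with $C=k$. Choose antisymmetric norming functionals $g(i,j)$. Let $b_i$ be the sum of the $c_{ij}$ over all $j$ with $\|y_i-y_j\|\ge\delta$, and let $b=\sum_i b_i>0$. Put

$$\pi_i=\frac{b_i+b/n}{2b},\qquad q_{ij}=\frac{c_{ij}}{b_i+b/n}.$$

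Since $\pi_iq_{ij}=c_{ij}/(2b)$, the continuous time chain $(Z_t)$ with jump rates $q_{ij}$ and initial law $\pi$ is stationary and reversible. Let $(\mathcal F_t)$ be its filtration and write

$$x_t:=y(Z_t)=m_t+\int_0^ta(Z_s)\,ds,\qquad a(i)=\sum_jq_{ij}(y_j-y_i).$$

Here $m_t$ is a martingale and $\mathbb E\|a(Z_s)\|\le1/k$. In particular,

$$\mathbb E\|\mathbb E(x_t\mid\mathcal F_s)-x_s\|\le(t-s)/k\qquad(s\le t). \tag{9}$$

Let $N$ count the jumps of $x_t$ of length at least $\delta$ during $[0,1]$. Then $\mathbb EN=1/2$. The rate of these jumps is at most 1 in every state, so $N$ is dominated by a Poisson variable of mean 1 and $\mathbb EN^2\le2$. By Cauchy–Schwarz, $\mathbb P(N\ge1)\ge1/8$.

The processes $m_t$ and $x_t$ have the same jumps. Hence $\sup_{t\le1}\|m_t-m_0\|\ge\delta/2$ when $N\ge1$, and Doob's inequality gives $\mathbb E\|m_t-m_0\|\ge\delta/16$ for $t\ge1$. With $\Delta_t=\|x_t-x_0\|$, we obtain

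$$\mathbb E\Delta_t\ge\delta/16-t/k\qquad(t\ge1). \tag{10}$$

Jensen's inequality gives $\mathbb E(\Delta_t\mid\mathcal F_s)\ge\Delta_s-\|\mathbb E(x_t\mid\mathcal F_s)-x_s\|$. So, by (9),

$$\mathbb E(\Delta_t-\Delta_s)^2\le\mathbb E\Delta_t^2-\mathbb E\Delta_s^2+2D(t-s)/k\qquad(s\le t). \tag{11}$$

Along a subsequence of the indices $k$, the numbers $\mathbb E\Delta_t^2$ converge to a limit $h(t)\le D^2$ for every integer $t\ge1$. By (11), $h$ is non-decreasing. Fix an integer $s\ge1$ with $\sup h-h(s)<\beta^2$. For large $k$ in the subsequence, (10) and (11) give

$$\mathbb E\Delta_s\ge\delta/20,\qquad Rs/k\le\beta,\qquad\mathbb E|\Delta_{rs}-\Delta_s|\le\beta\quad(1\le r\le R+1).$$

Put $z_r=Z_{rs}$, so that (7) holds. The variable $\xi=\langle g(z_0,z_1),y(z_r)-y(z_1)\rangle$ satisfies $\xi\le\Delta_{rs}-\Delta_s$, and $|\mathbb E\xi|\le\beta$ by (9). Thus $\mathbb E|\xi|=2\mathbb E\xi^+-\mathbb E\xi\le3\beta$. The Claim is proved.

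Let $\varepsilon=\delta/200$ and take $\eta$ from (b′). Choose integers $R\ge D/\eta$ and $d\ge\max(3,D/\varepsilon)$, and then $\beta>0$ with $3\beta d^{R+1}\le\varepsilon$.

Run the chain of the Claim on the infinite $d$-regular tree. The state $z_o$ of a root $o$ has the stationary law, and the states of the children of each vertex are drawn by independent transitions. By reversibility, the law of $(z_w)$ is invariant under all automorphisms of the tree. Along a simple path it is the law of the original chain.

Write $y_w=y(z_w)$, write $w'\sim w$ for adjacent vertices, and let $|uw|$ be the graph distance. For $y\in Y$ define

$$\ell_w(y)=\frac1d\sum_{w'\sim w}\langle g(z_w,z_{w'}),y-y_w\rangle,\qquad\kappa_w=\max_{|uw|\le R}\ell_w(y_u)\ge0,$$

$$F_u(y)=\max\Big\{0,\ \max_{|uw|\le R}\Big(\ell_w(y)-\kappa_w-\frac DR|uw|\Big)\Big\}.$$

Let $1\le|ou|\le R$. For all neighbours $w'$ of $o$ except one, the path $w',o,\dots,u$ is simple, and (8) applies to the corresponding term of $\ell_o(y_u)$. The exceptional term contributes at most $D/d$. There are fewer than $d^{R+1}$ such vertices $u$, so

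$$\mathbb E\kappa_o\le D/d+3\beta d^{R+1}\le2\varepsilon. \tag{12}$$

We have $F_u(y_u)=0=\min_YF_u$. Since $\ell_w\le D$ on $Y$, the restriction $|uw|\le R$ may be dropped from the definition of $F_u$. Consequently $\sup_Y|F_u-F_{u'}|\le D/R\le\eta$ when $u\sim u'$.

The function $F_u$ is determined by the states within distance $2R$ of $u$. Hence only finitely many different functions occur, over all vertices and all outcomes. Apply (b′) to this finite family, and let $v_u$ be the point assigned to the function $F_u$. Then $\|v_u-v_{u'}\|\le\varepsilon$ for $u\sim u'$, and $\ell_o(v_o)\le\kappa_o+\varepsilon$. By (12), $\mathbb E\ell_o(v_o)\le3\varepsilon$.

On the other hand, fix $o'\sim o$. Automorphisms permute the neighbours of $o$, and some automorphism interchanges $o$ and $o'$. By antisymmetry of $g$ and (7),

$$\begin{aligned}\mathbb E\ell_o(v_o)&=\mathbb E\langle g(z_o,z_{o'}),v_o-y_o\rangle\\&=\tfrac12\,\mathbb E\langle g(z_o,z_{o'}),(y_{o'}-y_o)+(v_o-v_{o'})\rangle\ \ge\ \tfrac12\Big(\frac\delta{20}-\varepsilon\Big)=\frac92\varepsilon .\end{aligned}$$

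This contradiction proves (c). From now on $Y$ is weakly compact.

**(a) ⇒ (d).** Take $\Gamma$ from (6) and put $B=A+\lambda\Gamma_0$. For $y_1,\dots,y_n\in Y$, the numbers $p_{ij}=\langle B(y_i),y_j-y_i\rangle$ satisfy $p_{ij}+p_{ji}\le0$. By the minimax theorem for matrices, some convex combination $v$ of the $y_j$ satisfies $\langle B(y_i),v-y_i\rangle\le0$ for all $i$. Weak compactness gives $v\in Y$ with $\langle B(y),v-y\rangle\le0$ for all $y\in Y$.

As in Minty's lemma, replace $y$ by $v+t(y-v)$, divide by $t$ and let $t\downarrow0$. This gives

$$\min_{\gamma\in\Gamma(v)}\langle A(v)+\lambda\gamma,v-y\rangle\le0\qquad\forall y\in Y.$$

Another application of the minimax theorem yields (5).

Let $(v,\gamma)$ and $(v',\gamma')$ satisfy (5) for $A$ and $A'$, and let $\eta>\operatorname{dist}(A,A')$. The pair $(v,-\lambda\gamma)$ lies in the graph of $A+N_Y$, so it is within $\eta$ of some $(y,a)$ in the graph of $A'+N_Y$. By monotonicity,

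$$0\le\langle a+\lambda\gamma',y-v'\rangle\le\eta D+2\lambda\eta-\lambda\langle\gamma-\gamma',v-v'\rangle.$$

Therefore

$$\omega(\|v-v'\|)\le(2+D/\lambda)\operatorname{dist}(A,A'), \tag{13}$$

which gives both uniqueness and uniform continuity.

**(d) ⇒ (e).** By (5) and monotonicity, $v_\lambda(A)$ is a $\lambda D$-solution.

**(e) ⇒ (b′).** Let $F=\max_k\ell_k$ be as in (b′), and let $\eta>0$. For large $s$ the smooth convex function $\tilde F=s^{-1}\log\sum_ke^{s\ell_k}$ is uniformly within $\eta$ of $F$, and $\nabla\tilde F\in\mathcal M$. The subdifferential of its restriction to $Y$ is $\nabla\tilde F+N_Y$.

Suppose $\sup_Y|F-F'|\le\eta$. Then every subgradient of $\tilde F|_Y$ is a $6\eta$-subgradient of $\tilde F'|_Y$ at the same point, and conversely. By the Brøndsted–Rockafellar theorem [3], if $a$ is an $\alpha$-subgradient at $y$ of a proper lower semicontinuous convex function, then $(y,a)$ lies within $\sqrt\alpha$ of the graph of its subdifferential. Hence
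$$\operatorname{dist}(\nabla\tilde F,\nabla\tilde F')\le\sqrt{6\eta}.$$

Let $0<t<1$ and let $v$ be a $t^2$-solution of $(\nabla\tilde F,Y)$. For $y\in Y$ and $y_t=v+t(y-v)$,

$$\tilde F(v)-\tilde F(y)\le tD+\frac{1-t}t\langle\nabla\tilde F(y_t),v-y_t\rangle\le(D+1)t.$$

So $v$ minimizes $F$ up to $(D+1)t+2\eta$. Given $\varepsilon$, first choose $t$ small, then take the mapping in (e) for the accuracy $t^2$, and finally choose $\eta$ small. This proves (b′). □

**Remark 2.2** Let $Y$ be weakly compact and satisfy (a). Let $X$ be a metric space and let $A(x,\cdot)\in\mathcal M$ for $x\in X$. Suppose that the family $\{A(\cdot,y):y\in Y\}$ is uniformly equicontinuous. By (3) and (13), the solution $x\mapsto v_\lambda(A(x,\cdot))$ is uniformly continuous, with an explicit modulus. The perturbation depends neither on $x$ nor on $A$, and no smoothness of $E$ is needed.

**Open question.** *Our proof of necessity uses the graph distance. For which weakly compact convex sets does (e) hold with the larger distance on the right of (3)?*

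## 3 Applications to convex regularization and to duality mappings

We show first that uniformly convex regularizers do not account for all the sets in Theorem 2.1.

**Proposition 3.1** *There is a weakly compact convex set $Y\subset c_0$ which satisfies (a)–(e) and carries no bounded uniformly convex function. In particular, the operator in (a) cannot be contained in the subdifferential of a convex function.*

*Proof* Let $\mathcal D\subset C[0,1]$ consist of the non-decreasing functions with $x(0)=0$ and $x(1)=1$. Define $\Gamma$ by the Stieltjes integral $\langle\Gamma(x),h\rangle=\int_0^1hx\,dx$, so that $\|\Gamma(x)\|=1/2$. For $x,y\in\mathcal D$ put $u=x-y$ and $s=(x+y)/2$. Then $u(0)=u(1)=0$ and $|du|\le2\,ds$. Integration by parts gives

$$\langle\Gamma(x)-\Gamma(y),u\rangle=\int u\,d(su)=\frac12\int u^2\,ds\ge\frac14\int u^2\,|du|\ge\frac16\|u\|_\infty^3 .$$

(A related argument with distribution functions is used in [8] for symmetric random walks on an interval.) So $\mathcal D$ satisfies (a), and hence (b).

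Take $0=t_0<t_1<\dots\to1$ and split the positive integers into consecutive blocks $I_n$ of length $2^n$. Define the bounded linear operator $P:C[0,1]\to c_0$ by
$$(Px)_k=x(t_k)-x(t_{\min I_n-1})\qquad(k\in I_n).$$
Let $Y=\overline{P(\mathcal D)}$. It inherits (b), as one sees by composing convex functions with $P$.

For $i\in I_n$ let $e_i$ be the indicator of $\{k\in I_n:k\ge i\}$. Then $Y$ is the closed convex hull of the weakly null sequence $(e_i)$, so it is weakly compact.

The averages of the $e_i$ over the dyadic subintervals of $I_n$ form a binary tree of height $n$. Each inner node is the midpoint of two children at distance 1. If $f$ is uniformly convex, its value at one child exceeds its value at the parent by at least a fixed $\theta>0$. Thus the oscillation of $f$ is at least $n\theta$ for every $n$.

Finally, a convex function having a bounded uniformly monotone selection of subgradients on $Y$ is bounded and uniformly convex there. □

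Recall that $E$ has *type $p$* if there is $C$ such that
$$\Big(\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big)^{1/2}\le C\Big(\sum_i\|x_i\|^p\Big)^{1/p}$$
for all finite families, where the $\epsilon_i$ are independent random signs. Type $p>1$ is called nontrivial. Nontrivial type is a self-dual property, and it fails exactly when the space contains every $\ell_1^n$ almost isometrically [19].

**Theorem 3.2** *(i) If the unit ball $B_E$ satisfies (a), then $E$ has nontrivial type.*

*(ii) There is a separable reflexive space $E$, of type $p$ for every $p<2$, such that every uniformly continuous mapping $v$ from the unit sphere of $E^*$ into $B_E$ satisfies*
$$\inf_{\|f\|=1}\langle f,v(f)\rangle\le0 .$$
*Hence (e) fails on $B_E$ for every $\varepsilon<1$, even for constant operators with the norm distance.*

We need two lemmas. For a function $\mu$ on a finite set we write $\mu(I)=\sum_{u\in I}\mu(u)$.

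**Lemma 3.3** *There are a constant $K\ge1$ and seminorms $[\cdot]_Q$ on $\mathbb R^Q$, one for each finite cyclically ordered set $Q$, such that:*

1. *$[\mu]_Q\le\|\mu\|_1$, and $|\mu(I)|\le K[\mu]_Q$ for every arc $I$, including $I=Q$;*
2. *if $Q\subset Q'$ has the induced order and $\mu$ vanishes off $Q$, then $[\mu]_{Q'}=[\mu]_Q$;*
3. *$\mathbb E[\sum_i\epsilon_i\mu_i]_Q^2\le K^2\sum_i[\mu_i]_Q^2$.*

*Proof* There is a non-reflexive space of type 2 [11]. Every non-reflexive space has a basic sequence $(x_n)$ in its unit ball and a functional $x^*$ with $x^*(x_n)=1$ for all $n$ [18]. By [5], after passing to a subsequence, the limit

$$|(a_1,\dots,a_m)|=\lim_{n_1<\dots<n_m,\ n_1\to\infty}\Big\|\sum_ia_ix_{n_i}\Big\|$$

exists for all finite sequences of scalars. These seminorms are unchanged by inserting zeros, and have a common type 2 constant. They satisfy $|\sum_i a_i|\le\|x^*\|\,|a|$ and $|a|\le\|a\|_1$. Projections on initial segments are bounded by the basis constant $K_0$. So a cyclic rotation changes $|a|$ by a factor of at most $2K_0+1$.

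Let $[\mu]_Q$ be the maximum of $|\mu|$ over the linear orders obtained by cutting the cycle $Q$. Every arc is an initial segment for one of these orders, and the three properties follow. □

The next lemma gives a function which decays faster than every exponential, but is very well approximated by sums of exponentials.

**Lemma 3.4** *There are a uniformly continuous function $\varphi$ on $[0,\infty)$, a probability measure $\nu$ on $[1,\infty)$ and finitely supported signed measures $\sigma_k$, $k\ge1$, with the following properties. We have $\varphi(0)=1$, $0\le\varphi(x)\le e^{-x}$, and $\varphi(x)=O(e^{-cx})$ for every $c>0$. Moreover,*

$$|\sigma_k|\le162^{2^k}\nu,\qquad\sup_{x\ge0}\Big|\varphi(x)-\int e^{-\tau x}\,d\sigma_k(\tau)\Big|\le k^{-2^k}. \tag{14}$$

*Proof* For $k\ge1$ put $n=2^k$, $q=e^{-x/(4kn)}$ and

$$\psi_k(x)=\sum_{i=n}^{2n}\binom{2n}iq^i(1-q)^{2n-i}.$$

Then $0\le\psi_k\le1$, $\psi_k(0)=1$, and

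$$\psi_k(x)\le4^ne^{-x/(4k)},\qquad1-\psi_k(x)\le4^n(1-q)^n\le\Big(\frac x{kn}\Big)^n. \tag{15}$$

Let $\varphi_0(x)=e^{-x}$ and $\varphi_k=\varphi_0\psi_1\cdots\psi_k$. Since $e^{-x}x^n\le n^n$, we have $0\le\varphi_{k-1}-\varphi_k\le k^{-2^k}$. So $\varphi_k$ decreases uniformly to a function $\varphi$, and
$$\|\varphi-\varphi_k\|_\infty\le\sum_{i>k}i^{-2^i}\le k^{-2^k}.$$
The decay follows from (15), because $\sum_k1/(4k)=\infty$.

As a polynomial in $q$, the function $\psi_k$ has coefficients of absolute sum at most $9^n$. Hence $\varphi_k(x)=\int e^{-\tau x}d\sigma_k(\tau)$, with $\sigma_k$ finitely supported in $[1,\infty)$ and $1\le\|\sigma_k\|\le81^{2^k}$. Take $\nu=\sum_k2^{-k}|\sigma_k|/\|\sigma_k\|$. □

*Proof of Theorem 3.2* (i) Suppose that $E$ has no nontrivial type. Then for every $n$ there are $f_1,\dots,f_n\in B^*$ such that every $f_\epsilon=n^{-1}\sum_i\epsilon_if_i$ has norm at least $1/2$. Apply (b) to the functions $-f_\epsilon$, with $\varepsilon=1/4$ and $2/n\le\eta$. The resulting points satisfy $\langle f_\epsilon,v_\epsilon\rangle\ge1/4$.

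Changing one sign moves $v_\epsilon$ by at most $1/4$. So $\mathbb E\,\epsilon_i\langle f_i,v_\epsilon\rangle\le1/8$ for each $i$, a contradiction. This is the stability argument of learning theory [2].

(ii) **Step 1. Weights.** For integers $j\ge0$ put

$$a_j=\inf_{k\ge1}\big(2K\,162^{2^k}+2^{j/2}k^{-2^k}+1\big).$$

Given $\theta>0$ and large $j$, choose $k$ with $2^k\le\theta j<2^{k+1}$. This shows that $\limsup a_j^{1/j}\le162^\theta$, so $a_j^{1/j}\to1$. Define

$$W(j)=\inf_{\theta>0}\ \sup_{i\ge0}\ (i+1)a_ie^{\theta(j-i)} .$$

The function $\log W$ is concave and non-negative, and hence subadditive. Therefore

$$W(j)\ge(j+1)a_j,\qquad W(j+m)\le W(j)W(m),\qquad W(j)^{1/j}\to1. \tag{16}$$

**Step 2. Norms on vectors of small support.** Fix integers $d\ge3$ and $R\ge1$. By Lemma 3.4,
$$L^2:=\sum_{t\ge0}d^t\varphi(t/R)^2<\infty.$$
Choose integers $J\ge0$, $M$ and $\rho$, in this order, with

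$$\sum_{j>J}\frac{L^2}{W(j)^2}\le\frac1{R^2},\qquad M=2^J+1,\qquad RM^3e^{-\rho/R}\le1. \tag{17}$$

Finite $d$-regular graphs of arbitrarily large girth exist. Let $G$ be one with girth greater than $Md^{\rho+1}$, and let $V$ be its vertex set. For $S\subset V$ with $|S|\le M$, let $T(S)$ be the subgraph induced on the vertices within distance $\rho$ of $S$. It has at most $Md^{\rho+1}$ vertices, so it is a forest.

Attach an auxiliary leaf to each vertex of $G$, and fix a cyclic order of the $d+1$ edges at that vertex. Every subtree $Q$ of $G$, with its auxiliary leaves, becomes a plane tree. A walk around it meets each auxiliary leaf once, which orders the vertices of $Q$ cyclically. These orders are compatible with inclusion of subtrees. Deleting an edge of $Q$ divides its vertices into two arcs.

Draw $\tau$ with law $\nu$. Given $\tau$, retain the edges of $G$ independently with probability $e^{-\tau/R}$. For $\mu\in\mathbb R^V$ supported in $S$ put

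$$N_S(\mu)^2=\|\mu\|_2^2+\mathbb E\sum_Q[\mu|_Q]_Q^2,$$

where $Q$ runs over the components of the retained subgraph of $T(S)$. This norm has type 2 with constant $K$.

Let $S\subset S'$ and $|S'|\le M$. The probability that two points of $S$ are joined in $T(S')$ by a retained simple path longer than $\rho$ is at most $M^2e^{-\rho/R}\le1/M$. Outside this event, the two retained forests induce the same partition of $S$. The two sums over $Q$ then agree, by Lemma 3.3(2). Each sum always lies between $0$ and $\|\mu\|_1^2\le M\|\mu\|_2^2$. Thus
$$|N_S(\mu)^2-N_{S'}(\mu)^2|\le\|\mu\|_2^2.$$
Writing $N(\mu)=N_{\operatorname{supp}\mu}(\mu)$, we obtain

$$\tfrac12N(\mu)^2\le N_S(\mu)^2\le2N(\mu)^2\qquad(\operatorname{supp}\mu\subset S,\ |S|\le M). \tag{18}$$

**Step 3. The space.** For $\mu$ with at most $2^j$ non-zero coordinates, put $N_j(\mu)=N(\mu)$ if $j\le J$, and $N_j(\mu)=\|\mu\|_2$ if $j>J$. Call $\mu$ *elementary* if it is a finite sum $\sum_{j\ge0}\mu_j$ with

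$$|\operatorname{supp}\mu_j|\le2^j,\qquad\sum_jW(j)^2N_j(\mu_j)^2\le1 .$$

The elementary vectors form a symmetric set, bounded in $\ell_2(V)$ by (16). It contains $c_1\mathbf 1_{\{w\}}$ for every $w\in V$, where $c_1=1/(2W(0))$. Its closed convex hull is therefore the unit ball of a norm on $\mathbb R^V$. Call this space $E_G$.

Let $\mu^1,\dots,\mu^n$ be elementary, where $n=2^m$. For each $j$, the supports of $\mu^1_j,\dots,\mu^n_j$ together contain at most $2^{j+m}$ points, and

$$\mathbb E\,N_{j+m}\Big(\sum_i\epsilon_i\mu_j^i\Big)^2\le4K^2\sum_iN_j(\mu_j^i)^2 .$$

For $j+m\le J$ this follows from (18) and the type 2 inequality for $N_S$, with $S$ the union of the supports. For $j+m>J$ it follows from orthogonality of the signs and $\|\cdot\|_2\le N_j$. Multiplying by $W(j+m)^2$, summing over $j$ and using (16), we get

$$\mathbb E\Big\|\sum_i\epsilon_i\mu^i\Big\|_{E_G}^2\le4K^2W(m)^2n .$$

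By convexity in each $\mu^i$, this holds for all vectors of the unit ball. So for every $r\in(1,2)$ there is $C_r$, independent of $d$, $R$ and $G$, such that for all $n$

$$\Big(\mathbb E\Big\|\sum_{i\le n}\epsilon_ix_i\Big\|^2\Big)^{1/2}\le C_r\,n^{1/r}\max_i\|x_i\|.$$

Let $1\le p<r$ and $\sum_i\|x_i\|^p=1$. The vectors with norms in $(2^{-k-1},2^{-k}]$ contribute at most $C_r2^{-k}2^{(k+1)p/r}$, which is summable over $k\ge0$. Thus $E_G$ has type $p$, with a constant depending only on $p$.

Choose one graph for each pair $(d,R)$, and let $E$ be the $\ell_2$-sum of the spaces $E_G$. It is separable and reflexive. By Minkowski's inequality it has type $p$ for every $p<2$.

**Step 4. The functionals.** Identify $E_G^*$ with $\mathbb R^V$. Let $\alpha_j(h)$ be the least constant such that $|\langle h,\mu\rangle|\le\alpha_j(h)N_j(\mu)$ whenever $|\operatorname{supp}\mu|\le2^j$. Then

$$c_1\|h\|_\infty\le\|h\|\le\Big(\sum_j\frac{\alpha_j(h)^2}{W(j)^2}\Big)^{1/2},\qquad\alpha_j(h)\le\min\{\|h\|_2,\ 2^{j/2}\|h\|_\infty\}. \tag{19}$$

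Put $f_w(u)=\varphi(|wu|/R)$ if $|wu|\le\rho$, and $f_w(u)=0$ otherwise. For $w'\sim w$, let $b_{ww'}$ be the part of $f_w$ on the vertices whose shortest path from $w$ starts with the edge $ww'$. These functions have $\ell_2$-norm at most $L$, and

$$\sum_{w'\sim w}b_{ww'}=f_w-\mathbf 1_{\{w\}}. \tag{20}$$

We show that

$$\alpha_j(h)\le a_j\qquad\text{for } j\le J\text{ and }h\in\{f_w,b_{ww'}\}. \tag{21}$$

Let $|\operatorname{supp}\mu|\le2^j$ and $S=\operatorname{supp}\mu\cup\{w\}$. Let $t(u)$ be the distance from $w$ to $u$ in $T(S)$, with the convention that $\varphi$ and the exponentials vanish at $\infty$. If $h=f_w$, let $H$ be the vertex set of $T(S)$. If $h=b_{ww'}$, let $H$ be the component of $w'$ after the edge $ww'$ is deleted from $T(S)$. For $u\in S$,

$$|h(u)-\varphi(t(u)/R)\mathbf 1_H(u)|\le e^{-\rho/R}\le1/M.$$

Indeed, the difference vanishes when $|wu|\le\rho$, and otherwise $h(u)=0$ and $t(u)>\rho$.

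Let $Q_w$ be the retained component of $w$ in $T(S)$. The set $Q_w\cap H$ is an arc of $Q_w$, possibly empty. Hence

$$\Big|\sum_{u\in H}\mu(u)e^{-\tau t(u)/R}\Big|=\big|\mathbb E\big(\mu(Q_w\cap H)\mid\tau\big)\big|\le K\,\mathbb E\big([\mu|_{Q_w}]_{Q_w}\mid\tau\big).$$

Integrating and using (14), we obtain for every $k$

$$|\langle h,\mu\rangle|\le K\,162^{2^k}N_S(\mu)+\big(k^{-2^k}+1/M\big)\|\mu\|_1 .$$

Since $\|\mu\|_1\le2^{j/2}N(\mu)$ and $2^{j/2}\le M$, estimate (18) gives (21).

From (16), (17), (19) and (21),

$$c_1\le\|f_w\|\le2,\qquad\|b_{ww'}\|\le2,\qquad\|\mathbf 1_{\{w\}}\|\le2. \tag{22}$$

Now let $w\sim w'$, and let $h$ be either $f_w-f_{w'}$ or $b_{ww'}+b_{w'w}-f_w$. The second function vanishes on the side of $w'$ in the tree $T(\{w,w'\})$, and equals $f_{w'}-f_w$ on the side of $w$. In both cases

$$\|h\|_\infty\le s(R):=\frac1R+\sup_{|x-x'|\le1/R}|\varphi(x)-\varphi(x')|,$$

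and $s(R)\to0$ as $R\to\infty$. By (17), (19) and (21),

$$\|h\|^2\le\eta(R)^2:=\sum_{j\ge0}\frac{\min\{3a_j,\ 2^{j/2}s(R)\}^2}{W(j)^2}+\frac9{R^2}. \tag{23}$$

By (16) and dominated convergence, $\eta(R)\to0$.

**Step 5. Conclusion.** Suppose that $v$ is uniformly continuous and $\langle f,v(f)\rangle\ge c>0$ on the unit sphere of $E^*$. Fix an integer $d\ge3$ with $d>16/(cc_1)$. For the graph associated with $(d,R)$, regard $E_G^*$ as a subspace of $E^*$ and put $v_w=v(f_w/\|f_w\|)$.

By (22) and (23), $\max_{w\sim w'}\|v_w-v_{w'}\|\to0$ as $R\to\infty$. So for large $R$ and every edge $ww'$,

$$\langle b_{ww'},v_w\rangle+\langle b_{w'w},v_{w'}\rangle\ge\langle f_w,v_w\rangle-\eta(R)-2\|v_w-v_{w'}\|\ge\frac{cc_1}2 .$$

Sum over the $d|V|/2$ edges. By (20) and (22),

$$\frac{cc_1d}4|V|\le\sum_{w\in V}\langle f_w-\mathbf 1_{\{w\}},v_w\rangle\le4|V|,$$

which contradicts the choice of $d$.

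Finally, for $\|f\|=1$, a point $v\in B_E$ is an $\varepsilon$-solution for the constant operator $-f$ exactly when $\langle f,v\rangle\ge1-\varepsilon$. This gives the last assertion. □

**Remark 3.5** Only the degree and the girth of $G$ were used. By (23), the mapping $w\mapsto f_w$ moves adjacent vertices by at most $\eta(R)$. By (19), it separates by $c_1$ all pairs at distance greater than $\rho$, and these are at least half of all pairs. Hence every sequence of $d$-regular graphs with girth tending to infinity, even a sequence of expanders, fails the uniform Poincaré inequality of [16] in some space of nontrivial type, namely an $\ell_2$-sum of spaces $E_G^*$. This is consistent with Lafforgue's expanders [14], which satisfy such an inequality in every space of nontrivial type but have bounded girth.

## References

1. Ball, K.: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. **2**, 137–172 (1992)
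2. Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. **2**, 499–526 (2002)
3. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. **16**, 605–611 (1965)
4. Browder, F.E.: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Nat. Acad. Sci. USA **56**, 1080–1086 (1966)
5. Brunel, A., Sucheston, L.: On B-convex Banach spaces. Math. Systems Theory **7**, 294–299 (1974)
6. Charikar, M., Makarychev, K., Makarychev, Y.: Local global tradeoffs in metric embeddings. SIAM J. Comput. **39**, 2487–2512 (2010)
7. Dafermos, S.: Sensitivity analysis in variational inequalities. Math. Oper. Res. **13**, 421–434 (1988)
8. Deroin, B., Kleptsyn, V., Navas, A.: Sur la dynamique unidimensionnelle en régularité intermédiaire. Acta Math. **199**, 199–262 (2007)
9. Enflo, P.: Banach spaces which can be given an equivalent uniformly convex norm. Israel J. Math. **13**, 281–288 (1972)
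10. Georgiev, P.G.: Parameterized variational inequalities. J. Glob. Optim. **47**, 457–462 (2010)
11. James, R.C.: Nonreflexive spaces of type 2. Israel J. Math. **30**, 1–13 (1978)
12. Kaimanovich, V.A.: Double ergodicity of the Poisson boundary and applications to bounded cohomology. Geom. Funct. Anal. **13**, 852–861 (2003)
13. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
14. Lafforgue, V.: Propriété (T) renforcée banachique et transformation de Fourier rapide. J. Topol. Anal. **1**, 191–206 (2009)
15. Mordukhovich, B.S., Nghia, T.T.A.: Local strong maximal monotonicity and full stability for parametric variational systems. arXiv:1409.2018 (2014)
16. Mendel, M., Naor, A.: Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS **119**, 1–95 (2014)
17. OpenAI: Nontrivial Markov type forces superreflexivity. Preprint, github.com/openai/math (2026)
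18. Pełczyński, A.: A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces". Studia Math. **21**, 371–374 (1962)
19. Pisier, G.: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)
20. Pisier, G., Xu, Q.: Random series in the real interpolation spaces between the spaces $v_p$. Lecture Notes in Math. **1267**, 185–209 (1987)
21. Raja, M.: Finitely dentable functions, operators and sets. J. Convex Anal. **15**, 219–233 (2008)
22. Reem, D., Reich, S.: Solutions to inexact resolvent inclusion problems with applications to nonlinear analysis and optimization. arXiv:1610.01871 (2016)
23. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. Adv. Neural Inf. Process. Syst. **24** (2011)
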